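\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{prop}[lemma]{Proposition}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{cor}[lemma]{Corollary}
\theoremstyle{definition}
\newtheorem{exam}[lemma]{Example}

\newcommand{\id}{\mathbf{1}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\N}{\mathcal{N}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Li}{\mathcal{L}}

\title{Secrecy Under Near-Perfect Leakage to the Environment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A quantum channel can have positive private capacity although its environment almost always receives an almost perfect copy of the input. We ask how large that capacity can be. Suppose the environment can recover the input with worst-case entanglement infidelity $\lambda$, apart from a heralded, input-independent failure probability $p$, where $\lambda,p\le 1/4$. We show that the private capacity is $O(\lambda^2+\lambda p^2)$ with a constant independent of dimension, even with the help of any symmetric side channel. With such help, a qubit channel attains this order for all these $\lambda$ and $p$. Without help it is attained when $\lambda\le p^2$, and the optimal order for $\lambda\gg p^2$ remains open. For the complement of the dephrasure channel, the private capacity is $\Theta(\lambda p^2)$ over the whole range. As an application, the quantum and private capacities of low-noise channels equal the one-use coherent information up to a second-order error that is free of dimensional and logarithmic factors.
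\end{abstract}

\maketitle

\section{Introduction}
No-cloning suggests that a channel which hands its input to the environment leaves no secrets for the receiver. This is true for an exact copy and false for an approximate one. The complement of a qubit depolarizing channel has positive quantum capacity however weak the noise \cite{LW}, and a similar effect occurs for the complement of the dephrasure channel \cite{LLSdeph}. LaRacuente and Smith \cite{LS} explained such effects by the fragility of mutual information: weak noise $\Phi$ can erase almost all of the correlation in a well-chosen state. For depolarizing noise, dephasing, and other finite group noise, they deduced that
\begin{equation}\label{eq:family}
\Psi_{\Phi,p}:=p\,\Id\oplus(1-p)\,\Phi^c
\end{equation}
has positive private capacity for every $p>0$. Here $\Phi^c$ is the complement of $\Phi$, and $\oplus$ denotes a flagged combination. At fixed noise, the rate obtained there is exponentially small in $1/p$.

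In this work we ask how much secrecy fragility can supply. It is not evident that any limit exists. On a large system, weak noise can destroy arbitrarily many bits of mutual information, and the first branch of Equation \eqref{eq:family} alone gives the receiver $p\log d$ nats in dimension $d$. We nonetheless find a ceiling that is independent of dimension, and we find qubit channels that reach it.

Call a channel $\Phi$ from $A$ to itself \emph{$\lambda$-good} if $\bra{\psi}(\Phi\otimes\Id)(\ket{\psi}\bra{\psi})\ket{\psi}\ge1-\lambda$ for every pure state of $A$ and a reference. This holds, for instance, if $\|\Phi-\Id\|_\Diamond\le2\lambda$. Call a channel $\N$ \emph{$(\lambda,p)$-leaky} if its environment can recover such a copy except with heralded probability $p$. That is,
\[ \mathcal D\circ\N^c=(1-p)\,\Phi\oplus p\,\tr \]
for some channel $\mathcal D$ and some $\lambda$-good $\Phi$. We write $P$ and $Q$ for the private and quantum capacities, and $Q_{ss}$ for the quantum capacity assisted by symmetric side channels \cite{SSW}. All systems are finite-dimensional. The letters $c,C$ denote positive universal constants, which we have not optimized.

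\begin{theorem}[Secrecy Converse]\label{thm:converse}
Let $\N$ be $(\lambda,p)$-leaky with $\lambda,p\in[0,1/4]$. For every antidegradable channel $\M$,
\[ Q(\N)\le P(\N)\le P(\N\otimes\M)\le 2Q_{ss}(\N)\le C\,(\lambda^2+\lambda p^2). \]
\end{theorem}
Theorem \ref{thm:converse} is proven in Subsection \ref{sub:general}. Some restriction on the parameters is necessary: for $p>1/2$, the channel $p\,\Id\oplus(1-p)\tr$ is $(0,p)$-leaky and has capacity $(2p-1)\log d$. The next theorem shows that the two qubit examples of \cite{LS} account for both terms of the bound. Let $\E$ be the qubit erasure channel with erasure probability $1/2$.

\begin{theorem}[Attainment]\label{thm:attain}
Let $\lambda,p\in[0,1/4]$.
\begin{enumerate}
\item For qubit dephasing $\Phi(\rho)=(1-\lambda/2)\rho+(\lambda/2)\sigma_z\rho\sigma_z$,
\[ c\,\lambda p^2\le P(\Psi_{\Phi,p})\le 2Q_{ss}(\Psi_{\Phi,p})\le C\lambda p^2 . \]
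\item For qubit depolarizing noise $\Phi(\rho)=(1-\lambda)\rho+\lambda\id/2$,
\[ P(\Psi_{\Phi,p}\otimes\E)\ge c\,(\lambda^2+\lambda p^2)\quad\text{and}\quad P(\Psi_{\Phi,p})\ge c\,\lambda(\lambda+p)^2 . \]
\end{enumerate}
Both noise channels are $\lambda$-good. Hence the supremum of $Q_{ss}$ over $(\lambda,p)$-leaky channels is $\Theta(\lambda^2+\lambda p^2)$. If $\lambda\le p^2$, the supremum of the unassisted private capacity is $\Theta(\lambda p^2)$.
\end{theorem}
The lower bounds are proven in Section \ref{sec:examples}, and the dephasing upper bound in Subsection \ref{sub:deph}. Exchanging receiver and environment turns these results into statements about good channels. Let $Q^{(1)}$ denote the optimized one-use coherent information.

\begin{cor}[Low-Noise Channels]\label{cor:low}
If $\M^c$ is $(\lambda,p)$-leaky with $\lambda,p\in[0,1/4]$, then
\[ Q^{(1)}(\M)\le Q(\M)\le P(\M)\le Q^{(1)}(\M)+C\,(\lambda^2+\lambda p^2). \]
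In particular, the error is $O(\lambda^2)$ for every $\lambda$-good channel. For the dephrasure channel $(1-p)\Phi\oplus p\tr$, with $\Phi$ as in Theorem \ref{thm:attain}(1), it is $O(\lambda p^2)$.
\end{cor}

The closest earlier bounds use approximate degradability \cite{SSWR}. At diamond distance $\lambda$ from the identity and in fixed dimension, Leditzky, Leung and Smith \cite{LLSlow} obtained errors $O(\lambda^{3/2}\log(1/\lambda))$ in general and $O(\lambda^2\log(1/\lambda))$ for Pauli channels. Quadratic approximate degradability was recently extended to all channels near the identity \cite{quad}. The resulting capacity bounds still carry logarithms of the noise and of the environment dimension. Our bounds remove both. It is also now known that $Q=Q^{(1)}$ exactly when the noise is below a dimension-dependent threshold \cite{Bha,MF}, so for $Q$ the corollary is informative only beyond that threshold. The private capacity, by contrast, requires regularization even for arbitrarily weak depolarizing noise \cite{Bha}.

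\section{Background}
Logarithms are natural. We write $|X|^2=X^\dagger X$, and $\Lambda\le_{cp}\Lambda'$ when $\Lambda'-\Lambda$ is completely positive. Identity maps on other systems are implicit. For a channel $\N$ with input $A$, output $B$ and environment $E$, let
\[ \Delta(\N):=\sup\,\big\{I[U:B|R]-I[U:E|R]\big\}, \]
where the supremum runs over states on $UAR$ with $U$ classical and $R$ arbitrary. Allowing a quantum $U$ gives the same value. Indeed, one may move $U$ into $R$, apply a uniformly random Weyl operator to it, and use the label of that operator as the classical variable. We recall the formula of Smith, Smolin and Winter \cite{SSW}, which in this notation reads
\[ Q_{ss}(\N)=\Delta(\N)/2 . \]
Exchanging one output at a time gives $\Delta(\N\otimes\M)\le\Delta(\N)+\Delta(\M)$, and $\Delta(\M)=0$ when $\M$ is antidegradable. The private capacity is the regularized maximum of $I[U:B]-I[U:E]$ over classical $U$, and $Q\le P$ \cite{Dev}. Hence all inequalities in Theorem \ref{thm:converse} but the last are known (compare \cite{SY}), and our task is to bound $\Delta$.

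We also recall a variational formula for the relative entropy $D(\omega\|\tau)=\tr\omega(\log\omega-\log\tau)$.

\begin{prop}[Kosaki \cite{Kos}]\label{prop:kosaki}
Let $\omega,\tau$ be positive definite with the same trace $m$. For $t>0$, let
\[ F_t(W;\omega,\tau):=\tr\omega|W|^2+t^{-1}\tr\tau|\id-W^\dagger|^2 . \]
Then
\[ D(\omega\|\tau)=\int_0^\infty\Big(\frac{m}{1+t}-\min_WF_t(W;\omega,\tau)\Big)\frac{dt}{t}. \]
The minimizer solves $tW\omega+\tau W=\tau$, so it is block diagonal when $\omega$ and $\tau$ are.
\end{prop}

\subsection{Good Copies and Weighted Channels}
The following normal form is a version of the continuity of Stinespring dilations \cite{KSW}.

\begin{lemma}\label{lem:normal}
Let $\Phi$ be $\lambda$-good with $\lambda<1$. After composition with an output unitary, $\Phi$ has an isometry $V:A\to A\otimes B$, with $B=\mathbb C\ket0\oplus B_1$ and $B_1\neq0$, of the form
\[ V=K_0\otimes\ket0+K,\qquad K:A\to A\otimes B_1,\qquad K^\dagger K\le\lambda\id,\qquad K_0=(\id-K^\dagger K)^{1/2}. \]
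\end{lemma}
\begin{proof}
For Kraus operators $L_j$, the fidelity on a purification of $\rho$ is $\sum_j|\tr\rho L_j|^2$. The vectors $(\tr\rho L_j)_j$ thus form a compact convex set at distance at least $\sqrt{1-\lambda}$ from the origin. Let $u$ be the unit vector pointing to its nearest point. Then $L=\sum_j\bar u_jL_j$ satisfies $\operatorname{Re}L\ge\sqrt{1-\lambda}$, so $|L|^2\ge1-\lambda$. Change the Kraus basis so that $L$ comes first, and remove the unitary part of its polar decomposition.
\end{proof}
We write $\Pi$ for the projection onto $B_1$ and $\Pi_0=\ket0\bra0$.

Fix an ensemble $\{q_u,\rho_u\}$ on $AR$ with average $\bar\rho$. By continuity we may assume that every $\rho_u$ is positive definite. For a function $F$ of the state, let
\[ \Gap[F]:=\sum_uq_uF(\rho_u)-F(\bar\rho). \]
This vanishes for affine $F$ and is non-negative for convex $F$. If $F$ takes values in an interval of length $\ell$, then $|\Gap[F]|\le\ell$.

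A \emph{weighted channel} of weight $m$ is $m$ times a channel on $A$. For such a map $\Lambda$, with $H(\omega)=-\tr\omega\log\omega$, define
\[ i(\Lambda):=\sum_uq_uD(\Lambda\rho_u\|\Lambda\bar\rho)-m\,I[U:R]=-\Gap[H\circ\Lambda]-m\,I[U:R] . \]
This is $m$ times the mutual information between $U$ and the output, conditioned on $R$. Put $x:=i(\Id)$. Then $i$ is additive under $\oplus$, obeys data processing, vanishes on constant channels, and satisfies $0\le i(\Lambda)\le mx$.

Now let $\N$ be $(\lambda,p)$-leaky. The complement of $\mathcal D\circ\N^c$ is equivalent to $\Psi_{\Phi,p}$, and $\N$ is a degraded version of it. By data processing,
\begin{equation}\label{eq:reduce}
I[U:B|R]-I[U:E|R]\le p\,x-(1-p)\big(i(\Phi)-i(\Phi^c)\big).
\end{equation}
The channels in Equation \eqref{eq:family} are therefore the extremal leaky channels.

\section{Examples of Secrecy Despite Leakage}\label{sec:examples}
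Our examples use a rare signal that the receiver can recognize with certainty, but that the environment sees against a background of noise. The receiver's information is then linear in the signal's probability, while the environment's is quadratic. This contrast underlies the failure of reverse data processing in \cite{BGSW} and the private activation protocol of \cite{ZW}.

\begin{lemma}\label{lem:rare}
Let $\rho_0,\tau$ be states on $AR$ with $\Phi(\rho_0)\ge b\id$, where $b>0$. Suppose some test accepts $\Psi_{\Phi,p}(\rho_0)$ with probability $0$ and $\Psi_{\Phi,p}(\tau)$ with probability $a$. Then an ensemble of mixtures of $\rho_0$ and $\tau$ achieves $I[U:BR]-I[U:ER]\ge a^2b/20$.
\end{lemma}
\begin{proof}
Send $\rho_0$ and $\rho_1=(1-w)\rho_0+w\tau$ with equal probability. The test reveals $U$ with probability $aw/2$, so $I[U:BR]\ge(aw\log2)/2$. The environment holds a degraded version of the output of $\Phi$. Using $D(\omega\|\omega')\le\tr\omega^2\omega'^{-1}-1$,
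\[ I[U:ER]\le\tfrac12D(\Phi\rho_1\|\Phi\rho_0)\le\tfrac12w^2\tr\big[\Phi(\tau)^2\Phi(\rho_0)^{-1}\big]\le w^2/2b . \]
At $w=(ab\log2)/2$ the difference is at least $a^2b(\log2)^2/8$.
\end{proof}

\begin{exam}[Dephasing and Depolarizing]\label{ex:plain}
Take $R$ trivial and $\lambda>0$. For dephasing, let $\rho_0$ and $\tau$ be the eigenstates of $\sigma_x$. The receiver tests for $\tau$ in the identity branch, so $a=p$ and $b=\lambda/2$. Hence $P(\Psi_{\Phi,p})\ge\lambda p^2/40$.

Depolarizing noise has Kraus operators
\[ K_0=\sqrt{1-\tfrac{3\lambda}4}\,\id,\quad K_1=\sqrt{\tfrac\lambda2}\,\ket1\bra0,\quad K_2=\sqrt{\tfrac\lambda2}\,\ket0\bra1,\quad K_3=\sqrt{\tfrac\lambda4}\,\sigma_z . \]
Let $\rho_0=\ket0\bra0$ and $\tau=\ket1\bra1$. The receiver accepts on seeing $\ket1$ in the identity branch or the error label $2$ in the other branch. Then $a=p+(1-p)\lambda/2\ge(\lambda+p)/2$ and $b=\lambda/2$. Hence $P(\Psi_{\Phi,p})\ge\lambda(\lambda+p)^2/160$.
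\end{exam}

\subsection{Assisted Secrecy of Second Order}
At $p=0$, Example \ref{ex:plain} gives only $\lambda^3$, because the receiver notices the signal with probability of order $\lambda$. A side system can raise this probability to a constant, at the cost of one power of $\lambda$ in the background.

\begin{exam}[Interference with an Error]\label{ex:tap}
Keep the depolarizing channel, and let $R$ be a qubit. Put $s=2\lambda/(4-\lambda)$, so that $(1-3\lambda/4)s=\lambda(1-s)/2$. Let $\rho_0$ and $\tau$ be the pure states
\[ \ket\psi=\sqrt{1-s}\,\ket{00}+\sqrt s\,\ket{11},\qquad\ket\phi=\sqrt{1-s}\,\ket{01}+\sqrt s\,\ket{10} \]
on $AR$. In the $\Phi^c$ branch, the receiver tests for $\ket n=(\ket0^B\ket1^R-\ket1^B\ket0^R)/\sqrt2$. With $V=\sum_jK_j\otimes\ket j^B$,
\begin{align*}
\sqrt2\,\bra nV\ket\psi&=\sqrt s\,K_0\ket1-\sqrt{1-s}\,K_1\ket0=0,\\
\sqrt2\,\bra nV\ket\phi&=\sqrt{(1-3\lambda/4)(1-s)}\,\ket0 .
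\end{align*}
For $\lambda,p\le1/4$ we get $a=(1-p)(1-3\lambda/4)(1-s)/2\ge1/4$. Also $\Phi(\rho_0)\ge(\lambda/2)\id\otimes\rho_0^R\ge(\lambda^2/4)\id$. Lemma \ref{lem:rare} gives an advantage of at least $\lambda^2/1280$.

Now send $R$ through $\E$, as in \cite{SY}. Since $\rho_0$ and $\tau$ have the same marginal on $A$, a party without $R$ learns nothing about $U$. Each party receives $R$ with probability $1/2$, so $P(\Psi_{\Phi,p}\otimes\E)\ge\lambda^2/2560$.
\end{exam}
Examples \ref{ex:plain} and \ref{ex:tap} together prove the lower bounds in Theorem \ref{thm:attain}.

\section{Dimension-Free Converse Bounds}
By Equation \eqref{eq:reduce}, we need a lower bound on $i(\Phi)-i(\Phi^c)$. The proof has three steps.
\begin{itemize}
\item Show that the environment can reproduce the observables of a receiver who suffers extra noise of weight $O(\lambda^2)$, with some second moment to spare.
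\item Show that the extra noise costs the receiver only $O(\lambda^2)$, plus an amount that the spare second moment covers. This step replaces the usual continuity bounds, which would introduce logarithms.
\item Use more of the spare second moment to recover a fraction of $x$, which offsets the term $px$.
\end{itemize}

\subsection{Comparing Channels Through Observables}
Comparing channels through maps on observables that need not be positive is the idea behind the signed lifts of Zhu and Wang, presented and developed in \cite{Hir}. We need a version with a remainder. For an operator $b$, let
\[ \Li_b(\omega):=b\omega b^\dagger-\tfrac12(b^\dagger b\,\omega+\omega\,b^\dagger b). \]

\begin{lemma}\label{lem:compare}
Let $\Lambda,\Omega$ be weighted channels of equal weight with positive definite outputs. Let $T$ be a linear, unital, adjoint-preserving map from operators on the output of $\Omega$ to operators on the output of $\Lambda$. Let $b$ act on the output of $\Omega$, and let $\epsilon\ge0$. Suppose that
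\begin{equation}\label{eq:hyp}
\Lambda^*(|TW|^2)+\epsilon\,\Omega^*(|[W,b]|^2)\le\Omega^*(|W|^2)
\end{equation}
for all operators $W$ on the output of $\Omega$ together with $R$. Then
\[ i(\Lambda)\ge i(\Omega)+\epsilon\Gap[S_b],\qquad S_b(\rho):=-\tr\big[\Li_b(\Omega\rho)\log\Omega\rho\big]. \]
If $\Omega$ is a direct sum, only block diagonal $W$ need be considered.
\end{lemma}
\begin{proof}
Fix $u$, and put $\omega=\Omega\rho_u$ and $\tau=\Omega\bar\rho$. Let $W_t$ minimize $F_t(\,\cdot\,;\omega,\tau)$, and let
\[ e_u:=\int_0^\infty\Big(\tr\omega|[W_t,b]|^2+t^{-1}\tr\tau|[\id-W_t^\dagger,b]|^2\Big)\frac{dt}t . \]
Use $TW_t$ as a trial operator in Proposition \ref{prop:kosaki}, and apply Equation \eqref{eq:hyp} to $W_t$ and to $\id-W_t^\dagger$. This gives $D(\Lambda\rho_u\|\Lambda\bar\rho)\ge D(\omega\|\tau)+\epsilon e_u$.

It remains to show that $\Gap[S_b]\le\sum_uq_ue_u$. Direct expansion gives
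\[ \Li_b^*(|W|^2)=\Li_b^*(W)^\dagger W+W^\dagger\Li_b^*(W)+|[W,b]|^2 . \]
Hence $F_t(W_t;\Li_b\omega,\Li_b\tau)$ equals the bracket in the definition of $e_u$ plus the first variation of $F_t(\,\cdot\,;\omega,\tau)$ at $W_t$ in the direction $\Li_b^*(W_t)$. That variation is zero. Since $F_t$ is linear in $(\omega,\tau)$, using $W_t$ as a trial operator once more shows that, for small $s>0$,
\[ D(\omega+s\Li_b\omega\,\|\,\tau+s\Li_b\tau)\ge D(\omega\|\tau)-s\,e_u . \]
Averaged over $u$, the left side is $-\Gap[H(\Omega\rho+s\Li_b\Omega\rho)]$. Its derivative at $s=0$ is $-\Gap[S_b]$.
\end{proof}

\subsection{The Cost of Forgetting a Flag}
Let $\Lambda,\Theta$ be channels with the same output space. For $\delta>0$, define
\[ f(\delta):=i(\Lambda)+\delta\,i(\Theta)-i(\Lambda+\delta\Theta). \]
We regard $\omega=\Lambda\rho$, $\theta=\Theta\rho$ and $\omega_\delta=\omega+\delta\theta$ as functions of $\rho$.

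\begin{lemma}\label{lem:flag}
\begin{enumerate}
\item In general, $f(\delta)\le(1/32+\delta)x+6\delta$.
\item Suppose $\omega_\delta$ is positive definite and $\theta$ has the same support projection $\Pi$ for all positive definite $\rho$. Then $f(\delta)\le5\delta+\Gap[S]/40$, where
\[ S(\rho):=\tr[\Pi\omega_\delta\log\omega_\delta]-\tr[\Pi\omega_\delta\Pi\log\theta]. \]
\end{enumerate}
\end{lemma}
\begin{proof}
We have
\[ f(\delta)=\Gap[H(\omega_\delta)-H(\omega)-H(\delta\theta)]=\Gap[D(\omega\|\omega_\delta)]+\delta\Gap[D(\theta\|\omega_\delta)]. \]
Operator monotonicity of the logarithm and Klein's inequality give $-\log(1+\delta)\le D(\omega\|\omega_\delta)\le0$. Therefore
\begin{equation}\label{eq:fgap}
\big|f(\delta)/\delta-\Gap[D(\theta\|\omega_\delta)]\big|\le1 .
\end{equation}

(1) Since $\omega_\delta\le\omega_{32\delta}\le32\,\omega_\delta$, the difference $D(\theta\|\omega_\delta)-D(\theta\|\omega_{32\delta})$ lies in $[0,\log32]$. Applying Equation \eqref{eq:fgap} twice gives $f(\delta)\le f(32\delta)/32+\delta(2+\log32)$. Finally, $f(32\delta)\le(1+32\delta)x$.

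(2) We use Petz's quasi-entropies \cite{Petz}. Write $\omega_\delta=\sum_ja_j\ket{a_j}\bra{a_j}$ and $\theta=\sum_k\mu_k\ket{\mu_k}\bra{\mu_k}$ with $\mu_k>0$. The numbers $w_{jk}=\mu_k|\langle a_j|\mu_k\rangle|^2$ form a probability distribution. For a function $\varphi(\xi)$, put
\[ \langle\varphi\rangle:=\sum_{j,k}w_{jk}\,\varphi(a_j/\mu_k). \]
Then $\langle-\log\xi\rangle=D(\theta\|\omega_\delta)$ and $\langle\xi\log\xi\rangle=S$, while $\langle\xi\rangle=\tr\Pi\omega_\delta$ is linear in $\rho$. For $v>0$,
\[ \big\langle(\xi+v)^{-1}\big\rangle=\max_X\big\{2\operatorname{Re}\tr\theta X-\tr\omega_\delta XX^\dagger-v\tr\theta X^\dagger X\big\}, \]
which is convex in $\rho$. Its gap $g_v$ is thus non-negative. The identities
\[ \xi\log\xi=\int_0^\infty\!\Big(\frac\xi{1+v}-1+\frac v{\xi+v}\Big)dv,\qquad\log\frac{1+v_0}{\xi+v_0}=\int_{v_0}^\infty\!\Big(\frac1{\xi+v}-\frac1{1+v}\Big)dv \]
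now give
\[ \Gap\big[\langle-\log(\xi+v_0)\rangle\big]=\int_{v_0}^\infty g_v\,dv\le\frac1{v_0}\int_0^\infty v\,g_v\,dv=\frac{\Gap[S]}{v_0}. \]
Since $\omega_\delta\ge\delta\theta$, we have $\langle1/\xi\rangle=\tr\theta^2\omega_\delta^{-1}\le1/\delta$. By concavity of the logarithm,
\[ 0\le D(\theta\|\omega_\delta)-\langle-\log(\xi+v_0)\rangle=\langle\log(1+v_0/\xi)\rangle\le\log(1+v_0/\delta). \]
Take $v_0=40\delta$ in Equation \eqref{eq:fgap}, and note that $1+\log41<5$.
\end{proof}

\begin{lemma}\label{lem:cont}
Let $\Lambda$ be a channel and $0<\eta\le1/4000$.
\begin{enumerate}
\item If $\Lambda$ maps $A$ to itself and has a Kraus operator $(\id-\Gamma)^{1/2}$ with $0\le\Gamma\le\eta\id$, then $i(\Lambda)\ge7x/8-400\eta$.
\item If $\bra0\Lambda(\rho)\ket0\ge1-\eta$ for all states $\rho$, then $i(\Lambda)\le x/8+400\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose channels $\Lambda_0,\Lambda_1$ have isometries with $\|V_0-V_1\|^2\le2\eta$. The completely positive map dilated by $V_0-V_1$ is at most $2\eta\Theta$ in the cp order, for some channel $\Theta$. Expanding $V_0=V_1+(V_0-V_1)$ gives
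\[ \Lambda_0\le_{cp}\tfrac{33}{32}(\Lambda_1+\delta\Theta),\qquad\delta=64\eta . \]
The difference of the two sides has weight $1/32+66\eta$. Flagging it shows that $i(\Lambda_1+\delta\Theta)\le i(\Lambda_0)+(1/32+66\eta)x$. By Lemma \ref{lem:flag}(1),
\[ i(\Lambda_1)\le i(\Lambda_0)+(1/16+130\eta)x+384\eta\le i(\Lambda_0)+x/8+400\eta . \]
For (1), take $\Lambda_0=\Lambda$ and $\Lambda_1=\Id$. Their natural isometries satisfy $|V_0-V_1|^2=2-2(\id-\Gamma)^{1/2}\le2\eta$. For (2), take $\Lambda_1=\Lambda$. The component of $V_1$ with output $\ket0$ has polar form $V'(\id-\Gamma)^{1/2}$, with $V'$ an isometry and $\Gamma\le\eta\id$. Then $V_0=V'\otimes\ket0$ dilates a constant channel, and the same computation applies.
\end{proof}

\subsection{The General Converse}\label{sub:general}
Let $\Phi$, $V$ and $K$ be as in Lemma \ref{lem:normal}, with $\lambda>0$. The operator $N=V-\id\otimes\ket0$ satisfies $|N|^2=2-2K_0\le2\lambda$. Hence there is a channel $\J$ from $A$ to itself with
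\[ \tr_B[N\cdot N^\dagger]\le_{cp}2\lambda\J . \]

\begin{lemma}\label{lem:invert}
If $\lambda\le1/48$, then $\Phi^*$ is invertible. Suppose operators $z,M$ on $AR$ satisfy $|z|^2\le M$ and $\J^*(M)\le2M$. Then $Z=(\Phi^*)^{-1}(z)$ satisfies
\[ \Phi^*(|Z|^2)\le|z|^2+48\lambda M . \]
\end{lemma}
\begin{proof}
For any operator $Z$ on $AR$, let $\partial Z:=ZV-VZ=ZN-NZ$. If $|Z|^2\le M$, then
\[ |\partial Z|^2\le4\lambda\J^*(M)+4\lambda M\le12\lambda M\le M/4 . \]
Since $\Phi^*(Z)-Z=V^\dagger\partial Z$, the map $\Id-\Phi^*$ sends the closed convex set $\{Z:|Z|^2\le M\}$ into half of itself. With $M=\id$ this proves invertibility. In general, the Neumann series shows that $Z=(\Phi^*)^{-1}(z)$ has $|Z|^2\le4M$. Then
\[ \Phi^*(|Z|^2)-|z|^2=|(\id-VV^\dagger)\partial Z|^2\le48\lambda M.\qedhere \]
\end{proof}

\begin{prop}\label{prop:main}
For $0<\lambda\le10^{-5}$ and $0\le r\le1/30$,
\[ i(\Phi)-i(\Phi^c)\ge rx/2-2\cdot10^5\,(\lambda^2+\lambda r^2). \]
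\end{prop}
\begin{proof}
By continuity we may take $r>0$. Set $\delta=10^4\lambda^2\le\lambda$, $\nu=384\lambda r$ and $\kappa=10r$.

\smallskip\noindent\textbf{The channels.} Define
\[ \G:=\sum_{n\ge0}2^{-n-1}\J^n,\qquad\K(\rho):=\frac{\tr_A[K\rho K^\dagger]}{2\lambda}+\tr\Big[\Big(\id-\frac{K^\dagger K}{2\lambda}\Big)\rho\Big]\frac\Pi{\tr\Pi}, \]
and let $\Theta:=\K\circ\G$. These are channels, and $\Theta$ has positive definite outputs on $B_1$. They satisfy
\begin{equation}\label{eq:cp}
\Id\le_{cp}2\G,\quad\G\J\le_{cp}2\G,\quad\Theta\J\le_{cp}2\Theta,\quad\tr_A[K\cdot K^\dagger]\le_{cp}4\lambda\Theta .
\end{equation}
Let
\[ \Omega:=(\Phi^c+\delta\Theta)\oplus\lambda\Theta,\qquad\Xi:=(1-\nu)\Id+\nu\G . \]
The map $\Omega$ has output $B\oplus B_1$ and weight $m=1+\delta+\lambda$. On that space put $\hat\Pi=\id-\Pi_0$ and $L=\Pi_0+\sqrt\kappa\,\hat\Pi$, and define the attenuation channel
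\[ \A(\omega):=L\omega L+(1-\kappa)\tr(\hat\Pi\omega)\,\Pi_0 . \]
We will apply Lemma \ref{lem:compare} to
\[ \Lambda:=\Phi\oplus r\A\Omega\oplus(1-r)(m-1)\tr\qquad\text{and}\qquad\hat\Omega:=\Omega\oplus r\Xi . \]
Both have weight $m+r$. Since $K_0$ and $L$ are invertible, both have positive definite outputs. The operator $b$ is the partial isometry that carries $B_1\subset B$ onto the second summand of $B\oplus B_1$.

\smallskip\noindent\textbf{The map on observables.} A block diagonal operator for $\hat\Omega$ has the form $W\oplus O$ with $W=X\oplus Y$. Let $a=\bra0X\ket0$, an operator on $R$. First suppose $a=0$. Put
\[ y=\Omega^*(W),\quad w=\Xi^*(O),\quad z=(1-r)y+rw,\quad Z=(\Phi^*)^{-1}(z),\quad W'=L^{-1}WL^{-1}, \]
and $T(W\oplus O)=Z\oplus W'\oplus0$. Because $\A^*(W')=W$, we have $\Lambda^*T(W\oplus O)=z+ry=\hat\Omega^*(W\oplus O)$. For general $a$, subtract $\id\otimes a$, apply this map, and add $\id\otimes a$ back. The resulting $T$ is linear, unital and adjoint-preserving, and it acts trivially on $R$. As the weights and first moments agree, adding $\id\otimes a$ changes both sides of Equation \eqref{eq:hyp} equally. It therefore suffices to treat $a=0$.

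Define the positive operators
\[ \alpha=|\Pi XV|^2,\quad\beta=\Theta^*(|X|^2),\quad\gamma=\Theta^*(|Y|^2),\quad\Sigma_0=|\Pi_0XK|^2,\quad\Sigma=\alpha+\delta\beta+\lambda\gamma \]
on $AR$. Since $a=0$, we have $\Pi_0XV=\Pi_0XK$, and so
\[ \hat\Omega^*(|W\oplus O|^2)=\Sigma_0+\Sigma+r\,\Xi^*(|O|^2). \]
By Equation \eqref{eq:cp}, $\Sigma_0\le|XK|^2\le4\lambda\beta$ and $|YK|^2\le4\lambda\gamma$. Let $h=X\ket0$, a map from $R$ to $B_1R$. From $K_0\otimes h=\Pi XV-\Pi XK$ we get $(1-\lambda)|h|^2\le2\alpha+8\lambda\beta$. Thus
\begin{equation}\label{eq:h}
|h|^2\le3\alpha+12\lambda\beta .
\end{equation}

\smallskip\noindent\textbf{Two bounds on $y$.} Write $y=V^\dagger\Pi_0XK+y_1$, where
\[ y_1=K^\dagger\Pi XV+\delta\Theta^*(X)+\lambda\Theta^*(Y). \]
The Schwarz inequality for $\Theta^*$ and the Cauchy--Schwarz inequality give $|y_1|^2\le(\lambda+\delta+\lambda)\Sigma\le3\lambda\Sigma$. Hence
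\begin{equation}\label{eq:y1}
|y|^2\le(1+12\lambda)\Sigma_0+\Big(1+\frac1{12\lambda}\Big)3\lambda\Sigma\le\Sigma_0+\Big(\frac14+3\lambda\Big)\Sigma+48\lambda^2\beta .
\end{equation}
Alternatively, $y=V^\dagger XK+K^\dagger(K_0\otimes h)+\delta\Theta^*(X)+\lambda\Theta^*(Y)$. Bounding the four terms separately gives
\[ |y|^2\le M:=20\lambda\beta+4\lambda|h|^2+4\lambda^2\gamma . \]
Equation \eqref{eq:cp} implies $\J^*(M)\le2M$, since $|h|^2$ acts only on $R$. Equation \eqref{eq:h} gives $M\le12\lambda\alpha+24\lambda\beta+4\lambda^2\gamma$. By the choice of $\delta$,
\begin{equation}\label{eq:absorb}
97\lambda M+48\lambda^2\beta\le1164\lambda^2\alpha+2376\lambda^2\beta+388\lambda^3\gamma\le\Sigma/4 .
\end{equation}

\smallskip\noindent\textbf{The first summand of $\Lambda$.} Let $\zeta=\G^*(|O|^2)$ and $d=\Xi^*(|O|^2)-|w|^2$. If $V_\G$ is an isometry for $\G$, then
\[ d=(1-\nu)|O-w|^2+\nu|OV_\G-V_\G w|^2 . \]
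It follows that
\[ \zeta\le2d/\nu+2|w|^2\le2d/\nu+4|w-y|^2+4M . \]
Equation \eqref{eq:cp} gives $|w|^2\le2\zeta$ and $\J^*(\zeta)\le2\zeta$. So Lemma \ref{lem:invert} applies to $z$ with $2M+4r^2\zeta$ in place of $M$, and
\[ \Phi^*(|Z|^2)-|z|^2\le96\lambda M+192\lambda r^2\zeta\le97\lambda M+rd+r(1-r)|w-y|^2 . \]
The last step uses $\nu=384\lambda r$, $768r^2\le1$ and $768\lambda r\le1-r$. Now substitute
\[ |z|^2=(1-r)|y|^2+r|w|^2-r(1-r)|w-y|^2 \]
and apply Equations \eqref{eq:y1} and \eqref{eq:absorb}. We obtain
\begin{equation}\label{eq:first}
\Phi^*(|Z|^2)\le(1-r)\Sigma_0+(1/2+3\lambda)\Sigma+r\,\Xi^*(|O|^2).
\end{equation}

\smallskip\noindent\textbf{The second summand and the commutator.} We have
\[ \A^*(|W'|^2)=|L^{-1}W|^2+(\kappa^{-1}-1)\,\hat\Pi\otimes|h|^2 . \]
Here $\Omega^*(|L^{-1}W|^2)\le\Sigma_0+\Sigma/\kappa$ and $\Omega^*(\hat\Pi)\le3\lambda$. Also $3\lambda|h|^2\le\Sigma$ by Equation \eqref{eq:h}. Therefore
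\begin{equation}\label{eq:second}
r\,(\A\Omega)^*(|W'|^2)\le r\Sigma_0+2r\Sigma/\kappa=r\Sigma_0+\Sigma/5 .
\end{equation}
The commutator of $W\oplus O$ with $b$ equals $Y\Pi-\Pi X$ on $B$ and vanishes on the other summands. Hence
\begin{equation}\label{eq:comm}
\hat\Omega^*(|[W\oplus O,b]|^2)\le2|YK|^2+2\alpha+2\delta(\gamma+\beta)\le10\Sigma .
\end{equation}
Since $1/2+3\lambda+1/5\le3/4$, Equations \eqref{eq:first}--\eqref{eq:comm} verify Equation \eqref{eq:hyp} with $\epsilon=1/40$.

\smallskip\noindent\textbf{Combining the estimates.} Up to a linear term, $S_b$ is the function $S$ of Lemma \ref{lem:flag}(2) for the pair $\Phi^c,\Theta$. Lemmas \ref{lem:compare} and \ref{lem:flag}(2) thus give
\[ i(\Phi)+r\,i(\A\Omega)\ge i(\Phi^c+\delta\Theta)+\Gap[S]/40+r\,i(\Xi)\ge i(\Phi^c)-5\delta+r\,i(\Xi). \]
The channel $\Xi$ has the Kraus operator $\sqrt{1-\nu}\,\id$. The channel $\A\Omega/m$ outputs $\ket0$ with probability at least $1-30r\lambda$. Lemma \ref{lem:cont} then gives
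\[ i(\Xi)-i(\A\Omega)\ge(7x/8-400\nu)-(x/4+24000\,r\lambda)\ge x/2-2\cdot10^5r\lambda.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:converse}]
We bound the right side of Equation \eqref{eq:reduce}. The case $\lambda=0$ follows by taking a limit, so assume $\lambda>0$.

\noindent\textbf{Case (1)}: $\lambda\le10^{-5}$ and $p\le1/120$. Apply Proposition \ref{prop:main} with $r=4p$. The terms containing $x$ sum to $px-2(1-p)px\le0$, and the rest is $O(\lambda^2+\lambda p^2)$.

\noindent\textbf{Case (2)}: $\lambda\le10^{-5}$ and $p>1/120$. Lemma \ref{lem:cont} gives $i(\Phi)-i(\Phi^c)\ge3x/4-800\lambda$. Since $p\le1/4$, the right side of Equation \eqref{eq:reduce} is at most $800\lambda=O(\lambda p^2)$.

\noindent\textbf{Case (3)}: $\lambda>10^{-5}$. A constant bound now suffices. Announcing whether $K_0$ occurred raises $i(\Phi)$ by at most $\log2$. After that announcement, the filter $\sqrt{1-\lambda}\,K_0^{-1}$ recovers the input exactly with total probability $1-\lambda$. Thus $i(\Phi)\ge(1-\lambda)x-\log2$. Pinching $B$ with $\Pi_0$ and $\Pi$ raises every output entropy of $\Phi^c$ by between $0$ and $\log2$. The pinched channel is a mixture in which a constant channel has weight $1-\lambda$. Thus $i(\Phi^c)\le\lambda x+\log2$. Since $p\le(1-p)(1-2\lambda)$, we conclude that $\Delta(\N)\le2\log2$.
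\end{proof}

\subsection{The Dephasing Converse}\label{sub:deph}
For dephasing, the $\lambda^2$ term is absent because the comparison can be made exactly. For $\vartheta\in(0,\pi/2)$, let $\Phi_\vartheta$ apply $\sigma_z$ with probability $\sin^2(\vartheta/2)$.

\begin{prop}\label{prop:deph}
If $\tan^2\vartheta'=r\tan^2\vartheta$ with $0<r\le1$, then
\[ i(\Phi_\vartheta)-i(\Phi_\vartheta^c)\ge r\,\big(i(\Phi_{\vartheta'})-i(\Phi_{\vartheta'}^c)\big). \]
\end{prop}
\begin{proof}
We apply Lemma \ref{lem:compare} with $\epsilon=0$, $\Lambda=\Phi_\vartheta\oplus r\Phi_{\vartheta'}^c$ and $\Omega=\Phi_\vartheta^c\oplus r\Phi_{\vartheta'}$. Let $X\oplus O$ be an operator for $\Omega$.

The channel $\Phi_\vartheta^c$ measures $\sigma_z$, with spectral projections $\Pi_\pm$, and prepares the pure state with Bloch vector $(\pm\sin\vartheta,0,\cos\vartheta)$. Write $X=a+b_x\sigma_x+b_y\sigma_y+b_z\sigma_z$ with coefficients acting on $R$. Then $(\Phi_\vartheta^c)^*(X)=y$ and $(\Phi_\vartheta^c)^*(|X|^2)=|y|^2+g$, where
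\begin{align*}
y&=\textstyle\sum_\pm\Pi_\pm\otimes(a\pm b_x\sin\vartheta+b_z\cos\vartheta),\\
g&=\textstyle\sum_\pm\Pi_\pm\otimes|b_x\cos\vartheta\mp b_z\sin\vartheta+\mathrm ib_y|^2 .
\end{align*}
Let $X'$ have coefficients
\[ b_x'=\frac{b_x\sin\vartheta}{\sin\vartheta'},\quad b_y'=\frac{b_y}{\sqrt r},\quad b_z'=\frac{b_z\sin\vartheta}{\sqrt r\sin\vartheta'},\quad a'=a+b_z\cos\vartheta-b_z'\cos\vartheta' . \]
The same formulas give $(\Phi_{\vartheta'}^c)^*(|X'|^2)=|y|^2+g/r$.

Next, $\Phi_\vartheta^*$ multiplies the off-diagonal part $Z_o$ of an operator $Z$ by $\cos\vartheta$, and
\[ \Phi_\vartheta^*(|Z|^2)-|\Phi_\vartheta^*(Z)|^2=\sin^2\vartheta\,|Z_o|^2 . \]
Let $w=\Phi_{\vartheta'}^*(O)$ and $Z=(\Phi_\vartheta^*)^{-1}((1-r)y+rw)$. Since $y$ is diagonal, $Z_o=r\,O_o\cos\vartheta'/\cos\vartheta$. Hence $\sin^2\vartheta\,|Z_o|^2=r\sin^2\vartheta'\,|O_o|^2$, and
\[ \Phi_\vartheta^*(|Z|^2)\le(1-r)|y|^2+r\,\Phi_{\vartheta'}^*(|O|^2). \]
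Adding $r|y|^2+g$ to both sides verifies Equation \eqref{eq:hyp} for the map $T(X\oplus O)=Z\oplus X'$, which is linear, unital and adjoint-preserving.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem \ref{thm:attain}(1)]
If $\lambda p=0$, the channel $\Psi_{\Phi,p}$ is antidegradable. If $p>1/4000$, the claim follows from Theorem \ref{thm:converse}. Otherwise, take $\sin^2(\vartheta/2)=\lambda/2$ and $r=2p$ in Proposition \ref{prop:deph}. Since $\lambda\le1/4$,
\[ \sin^2(\vartheta'/2)\le\tfrac12\tan^2\vartheta'=p\tan^2\vartheta\le4\lambda p\le1/4000 . \]
Lemma \ref{lem:cont}, applied to $\Phi_{\vartheta'}$ and its complement, gives $i(\Phi)-i(\Phi^c)\ge2p\,(3x/4-3200\lambda p)$. By Equation \eqref{eq:reduce}, $\Delta(\Psi_{\Phi,p})\le6400\lambda p^2$.
\end{proof}

\subsection{Low-Noise Channels}
To pass from a channel's complement to the channel itself, we use the complementarity bounds of Hirche and Leditzky \cite{HL}. We include the short argument in the form needed here.

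\begin{proof}[Proof of Corollary \ref{cor:low}]
Call the output of $\M$ by $E$ and its environment by $B$. For an input to $n$ uses, let $U_j=E_1\cdots E_{j-1}B_{j+1}\cdots B_n$. Telescoping gives
\[ H(E^n)-H(B^n)=\sum_j\big(H(E_j)-H(B_j)+I[U_j:B_j]-I[U_j:E_j]\big). \]
Hence $Q(\M)\le Q^{(1)}(\M)+\Delta(\M^c)$. The private information of an ensemble equals the coherent information of its average through $\M^{\otimes n}$ plus the mean coherent information of its members through $(\M^c)^{\otimes n}$. Thus
\[ P(\M)\le Q(\M)+Q(\M^c)\le Q^{(1)}(\M)+2\Delta(\M^c). \]
Now apply Theorem \ref{thm:converse}, or Theorem \ref{thm:attain}(1) for the dephrasure channel.
\end{proof}

One case is left unsettled. When $\lambda\gg p^2$, we have placed the largest unassisted private capacity of a leaky channel only between $c\lambda(\lambda+p)^2$ and $C\lambda^2$. At $p=0$, the question is whether the exponent of $\lambda$ is $2$, $3$, or something in between. Example \ref{ex:tap} shows that no argument which remains valid under half-erasure assistance can improve the upper bound. A better converse would have to use the fact that other uses of a leaky channel are poor substitutes for that helper.

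\begin{thebibliography}{99}
\bibitem{LW} D. Leung and J. Watrous. On the complementary quantum capacity of the depolarizing channel. \emph{Quantum} 1, 28 (2017).
\bibitem{LLSdeph} F. Leditzky, D. Leung, and G. Smith. Dephrasure channel and superadditivity of coherent information. \emph{Phys. Rev. Lett.} 121, 160501 (2018).
\bibitem{LS} N. LaRacuente and G. Smith. Information fragility or robustness under quantum channels. arXiv:2312.17450.
\bibitem{SSW} G. Smith, J. A. Smolin, and A. Winter. The quantum capacity with symmetric side channels. \emph{IEEE Trans. Inf. Theory} 54, 4208--4217 (2008).
\bibitem{SSWR} D. Sutter, V. B. Scholz, A. Winter, and R. Renner. Approximate degradable quantum channels. \emph{IEEE Trans. Inf. Theory} 63, 7832--7844 (2017).
\bibitem{LLSlow} F. Leditzky, D. Leung, and G. Smith. Quantum and private capacities of low-noise channels. \emph{Phys. Rev. Lett.} 120, 160503 (2018).
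\bibitem{quad} Quadratic approximate degradability is universal near the identity. arXiv:2612.28146.
\bibitem{Bha} S. Bhalerao, L. Lami, F. Leditzky, D. Leung, F. A. Mele, G. Smith, and M. Tomamichel. Single-letter quantum capacity of low-noise channels. arXiv:2612.22841.
\bibitem{MF} H. Mao and K. Fang. Quantum capacity of all low-noise channels: exact solution and high orders. arXiv:2612.20522.
\bibitem{Dev} I. Devetak. The private classical capacity and quantum capacity of a quantum channel. \emph{IEEE Trans. Inf. Theory} 51, 44--55 (2005).
\bibitem{SY} G. Smith and J. Yard. Quantum communication with zero-capacity channels. \emph{Science} 321, 1812--1815 (2008).
\bibitem{Kos} H. Kosaki. Relative entropy of states: a variational expression. \emph{J. Operator Theory} 16, 335--348 (1986).
\bibitem{KSW} D. Kretschmann, D. Schlingemann, and R. F. Werner. The information-disturbance tradeoff and the continuity of Stinespring's representation. \emph{IEEE Trans. Inf. Theory} 54, 1708--1717 (2008).
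\bibitem{BGSW} P. Belzig, L. Gao, G. Smith, and P. Wu. Reverse-type data processing inequality. arXiv:2411.19890.
\bibitem{ZW} C. Zhu and X. Wang. Private communication via zero-private-capacity quantum channels. arXiv:2609.10520.
\bibitem{Hir} C. Hirche. Quantum estimation, channel orders, and private capacity. arXiv:2610.03706.
\bibitem{Petz} D. Petz. Quasi-entropies for finite quantum systems. \emph{Rep. Math. Phys.} 23, 57--65 (1986).
\bibitem{HL} C. Hirche and F. Leditzky. Bounding quantum capacities via partial orders and complementarity. arXiv:2202.11688.
\end{thebibliography}

\end{document}
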